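# How Much Can a Weight Net Overfit? A Cube-Root Law for Loss-Based Sample Weighting

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-Weight-Net maps training losses to sample weights with a universal approximator, and tunes this map on a small meta set. We ask how far such a map can drag the classifier towards the sampling noise of the meta set. We show that, at the optimum of the bilevel problem, a weight net with $H$ hidden nodes on $N$ training samples is worth $\min\{H,N^{1/3}\}$ extra parameters. The upper bound holds for general parametric classifiers and arbitrary training bias, under a quadratic growth condition. For $d$-dimensional logistic classification with noisy labels, $M$ meta samples and weights bounded below, the squared error has exact order
$$\min\Big\{\frac{d+\min\{H,N^{1/3}\}}{N},\ \frac dM\Big\},$$
whereas free per-sample weights give $d/M$. For wide nets we also find the exact limit. The set of classifiers reachable by reweighting, magnified by $N^{1/3}$, converges to a deterministic ball. A small meta set pushes the classifier to the boundary of this ball, so the rescaled error converges to a constant.

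## 1 Introduction

Reweighting is a standard remedy for corrupted labels and class imbalance, and the weights are often chosen with the help of a small clean meta set. L2RW [2] gives each sample its own weight. Meta-Weight-Net (MW-Net), due to Shu et al. [1], requires the weight to be a function of the sample's loss, and represents this function by an MLP.

The flexibility of the MLP raises a concern. The $N$ training losses are typically distinct, so a wide net can give them any weights it likes. Dependence on the loss alone then looks like no restriction, and one expects a wide MW-Net to overfit the meta set as badly as free weights do. The experiments in [1] hint otherwise. Changing the MLP has little effect there, and on unbiased data MW-Net loses at most 1.2 points of accuracy against plain training, while L2RW loses between 3.2 and 7.0.

This paper identifies a mechanism that limits the overfitting at every width. When the classifier moves, the losses move too, and the samples slide out from under the weights chosen for them. Our contributions are as follows.

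1) We bound the estimation error simultaneously over all weighting functions. The added complexity is $\min\{H,N^{1/3}\}$, even for arbitrary measurable functions (Theorem 1).

2) In a logistic model we prove matching upper and lower bounds in $d,H,M,N$, without logarithmic factors. They separate MW-Net of any width from free weights (Theorem 2).

3) We determine the limit shape of the reachable classifiers and the limit law of the meta-learned classifier (Theorem 3).

Section 2 states the results, Section 3 compares them with earlier work, and Section 4 discusses consequences and scope. The proofs are in the appendix.

## 2 The Statistical Cost of Meta-Weight-Net

### 2.1 The Meta-learning Objective

Let $z_1,\dots,z_N$ be i.i.d. training samples with law $P$ and empirical law $P_N$. Let $\ell_w(z)\ge0$ be the loss of the classifier $w\in W$. For a weighting function $V:[0,\infty)\to[0,1]$, the classifier update in [1] follows the weighted gradient $P_N[V(\ell_w)\nabla\ell_w]$. This is the gradient of
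$$J_V(w)=P_N\,\Phi_V(\ell_w),\qquad \Phi_V(l)=\int_0^lV(t)\,dt .$$
We therefore take $J_V$ as the inner objective, like the latent objective of self-paced learning [3]. (Equation (1) of [1] displays $V(\ell)\ell$, but the algorithm does not differentiate through $V$.) The population version is $\bar J_V(w)=P\,\Phi_V(\ell_w)$.

**Weight classes.** Fix $\kappa\in(0,1)$. Let $\mathcal V_H$ consist of the nets with $H\ge1$ hidden ReLU nodes and sigmoid output that satisfy $V\ge\kappa$. Let $\mathcal V_\infty$ consist of all measurable functions into $[\kappa,1]$.

For upper bounds we use a larger class. Let $\mathcal U_H$ consist of the functions into $[0,1]$ for which every set $\{V>c\}$ is a union of at most $H+1$ intervals, and let $\mathcal U_\infty$ consist of all measurable functions into $[0,1]$. The pre-activation of a net has at most $H+1$ linear pieces, so $\mathcal V_H\subset\mathcal U_H$. Throughout,
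$$h=\min\{H,N^{1/3}\}.$$

**Meta learning.** The *reachable set* $\mathcal R_H$ is the closure of $\bigcup_{V\in\mathcal V_H}\arg\min J_V$. The bilevel problem minimizes over $\mathcal R_H$ the average loss $\mathcal L^{meta}$ on $M$ independent clean samples. We define $\mathcal R_{free}$ in the same way from the objectives $\frac1N\sum_iv_i\ell_w(z_i)$ with $v\in[\kappa,1]^N$.

### 2.2 A Bound for All Weighting Functions at Once

The first result allows multiclass losses, nonlinear classifiers and any training bias. We write $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm.

**Theorem 1.** *Let $W$ be a compact subset of the unit ball of $\mathbb R^d$. Suppose that $\ell_w(z)$ is continuous in $w$, and that*
$$\|\ell_w-\ell_{w'}\|_{\psi_2}\le\Lambda|w-w'|,\qquad P\ell_w^4\le\Lambda\qquad(w,w'\in W).\tag{1}$$
*Let $N\ge2$, $L\ge1$, $1\le H\le\infty$ and $r^2=(d\log N+h+L)/N$. With probability at least $1-e^{-L}$, for all $V\in\mathcal U_H$ and $w,w'\in W$,*
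$$|(J_V-\bar J_V)(w)-(J_V-\bar J_V)(w')|\le Cr\,(|w-w'|+r),$$
*where $C$ depends only on $\Lambda$. On this event, suppose $V\in\mathcal U_H$ and $\gamma\in(0,1]$ satisfy $\bar J_V(w)-\min\bar J_V\ge\gamma\operatorname{dist}(w,\arg\min\bar J_V)^2$ for all $w$. Then every minimizer $\hat w$ of $J_V$ has*
$$\bar J_V(\hat w)-\min\bar J_V\le Cr^2/\gamma.$$

The function $V$ may thus be selected after seeing all the data.

### 2.3 The Exact Rate

To isolate overfitting, we use a model in which every fixed weighting function is consistent. Let $W$ be the unit sphere of $\mathbb R^d$, let $w^*\in W$ and $x\sim\mathcal N(0,\mathrm{Id})$, and let $\sigma$ be the logistic function. Clean labels $y=\pm1$ follow $\Pr(y=1\mid x)=\sigma(\beta\langle w^*,x\rangle)$, with $\beta>0$. Training labels are flipped independently with probability $\rho\in[0,\frac12)$. With $z=yx$, the cross-entropy loss is
$$\ell_w(z)=\ell(\langle w,z\rangle),\qquad \ell(t)=\log(1+e^{-\beta t}).$$
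Define
$$\operatorname{Err}(\mathcal R)=\max\{|w-w^*|^2:\ w\text{ minimizes }\mathcal L^{meta}\text{ over }\mathcal R\}.$$
By (4) below, the excess test loss and the excess classification error of $w$ are both of order $|w-w^*|^2$.

**Theorem 2.** *For every $\varepsilon>0$, all $2\le d\le M\le N$ and all $1\le H\le\infty$, with probability at least $1-\varepsilon$,*
$$\operatorname{Err}(\mathcal R_H)\asymp\min\Big\{\frac{d+h}{N},\frac dM\Big\},\qquad \operatorname{Err}(\mathcal R_{free})\asymp\frac dM .$$
*The implied constants depend only on $\varepsilon,\beta,\rho,\kappa$.*

The exponent has a simple informal explanation. Cut the loss axis into $H$ bins. In a given direction, each bin contributes gradient noise of size $(HN)^{-1/2}$. Favoring the bins of one sign moves the classifier by $\sqrt{H/N}$. This works as long as the losses move by less than the bin width $1/H$, that is, for $H\lesssim N^{1/3}$.

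### 2.4 The Limit Shape

Let $\varphi$ be the standard normal density and $G$ a standard normal variable. Put
$$q(t)=2(1-\rho)\sigma(\beta t)+2\rho\,\sigma(-\beta t),\qquad a=-\ell',\qquad b=\tfrac12\varphi q',\qquad \nu=(2/\pi)^{1/4}\sqrt{\varphi q}.$$
With $\psi(y)=\max\{y,\kappa y\}$, define
$$\Psi(\lambda)=\int a(t)\,\mathbb E\,\psi\big(\nu(t)G-\lambda b(t)\big)\,dt .$$
This function is continuous, is positive at $0$, and has slope at most $-\kappa\int ab<0$. It therefore has a unique root $\lambda_*>0$.

For $u_0\in\mathbb R^k$ and a finitely supported probability measure $\mu$ on $\mathbb R^k$, put
$$D(\mu,u_0)=|u_0|^2-\int|u|^2d\mu,\qquad \mathcal E(\mu,u_0)=\int|u-u_0|\,d\mu-\frac12\iint|u-u'|\,d\mu\,d\mu .$$
Let $\Gamma_k$ be the least constant such that $D\le\Gamma_k\sqrt{\mathcal E}$ for all $\mu$ when $|u_0|=1$. We will see that $2/\sqrt3=\Gamma_1\le\Gamma_k\le2$.

**Theorem 3.** *Fix $d\ge2$, and let $N\to\infty$ with $H/N^{1/3}\to\infty$ or $H=\infty$. Let $\mathbb B$ be the closed centered ball in $(w^*)^\perp$ of radius*
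$$R_*=(\lambda_*/\Gamma_{d-1})^{2/3}.$$

*(a) $N^{1/3}(\mathcal R_H-w^*)\to\mathbb B$ in Hausdorff distance, in probability.*

*(b) Suppose also that $M\to\infty$ and $N^{2/3}/M\to\theta\in[0,\infty]$. Let $\hat w$ minimize $\mathcal L^{meta}$ over $\mathcal R_H$. Let $\mathbf G$ be standard normal in $(w^*)^\perp$, and put $\mathcal I=\beta^2\mathbb E\sigma'(\beta G)$. If $\theta<\infty$, then $N^{1/3}(\hat w-w^*)$ converges in law to the projection of $\sqrt{\theta/\mathcal I}\,\mathbf G$ onto $\mathbb B$. If $\theta=\infty$, the limit is $R_*\mathbf G/|\mathbf G|$.*

In particular, for $1\ll M\ll N^{2/3}$, the rescaled error $N^{1/3}|\hat w-w^*|$ converges to the constant $R_*$.

## 3 Related Work

**Generalization of Learned Weights.** Zhao et al. [4] bound the selection error of a $p$-parameter weight model by $\tilde O(\sqrt{p/M})$, assuming that the trained model's losses are Lipschitz in those parameters. Generalization bounds for bilevel algorithms are given in [5, 6]. These are upper bounds that grow with the number of parameters or iterations. They do not show saturation in the width.

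**Analyses of Meta Reweighting.** Ivanova and Ablin [7] and Zhang et al. [8] study the training dynamics of free weights. Theorem 2 shows that, at the bilevel optimum, free weights and MW-Net can have different rates. Sugawara et al. [9] study the architecture of weight nets experimentally, with richer inputs than the loss.

**Uniformity over Objectives.** The closest predecessor of Theorem 1 is by Leqi et al. [10], who control the loss distribution uniformly over a hypothesis class and hence control many risk functionals at once. For a fixed model, their excess risk bound is of order $N^{-1/2}$. For our objectives under quadratic growth, Theorem 1 gives $N^{-2/3}$, and Theorem 2 shows that this exponent is optimal.

**Cube-Root Asymptotics.** Kim and Pollard [11] obtain $N^{-1/3}$ rates for a fixed discontinuous criterion, with a random argmax as the limit. Here each fixed criterion is Lipschitz, the slow rate comes from choosing the criterion, and the limit set is deterministic. Estimators with undominated residual distributions were studied, for their bias, by Yohai and Zamar [12]. Our proofs also borrow the usual estimate of the one-dimensional Wasserstein distance [13] and the link between energy distance and Brownian motion [14].

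## 4 Consequences and Scope

**Width.** For fixed $d$ and $M\ll N^{2/3}$, Theorem 2 gives the following orders.

| Weights | Squared error |
|---|---|
| Constant | $1/N$ |
| MW-Net, $H\le N^{1/3}$ | $H/N$ |
| MW-Net, $H\ge N^{1/3}$ | $N^{-2/3}$ |
| Free | $1/M$ |

If instead $d\ge N^{1/3}$, an arbitrarily wide net keeps the rate $d/N$. Free weights still give $d/M$, the rate of the meta set alone.

**Optimization.** The theorems concern minimizers of the inner problem. They do not describe the iterates of the online algorithm in [1]. Stationarity is a much weaker condition, since at a point with distinct losses a net with $N$ nodes can reproduce any weights in $[\kappa,1)$.

The upper bound does not need global minimization, however. Let $w_0$ be the unweighted solution. By Lemma 3, with high probability, any $V\in\mathcal V_H$ and $w$ with $J_V(w)\le J_V(w_0)$ satisfy $|w-w^*|^2\lesssim(d+h)/N$. This condition can be checked, and it holds for any descent method started at $w_0$ with $V$ frozen.

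**The floor on the weights.** The net in [1] has no floor $\kappa$. Theorem 2 remains true, with the same proof, if the floor on the net is replaced by the average condition $\mathbb EV(\ell(G))\ge\kappa$. Some condition is needed to keep $\mathcal R_H$ small. One hidden node approximates $V=\mathbf 1_{[0,\ell(t))}$. If $t$ lies between the two largest norms $|z_i|$, the minimizer for this $V$ is the direction of a single training sample.

## 5 Conclusion

At the bilevel optimum, an explicit loss-to-weight map limits overfitting even when its form is unrestricted. Its statistical cost grows with the width up to $N^{1/3}$ hidden nodes and then stops growing. Whether the online algorithm inherits this saturation remains open.

# Appendix

The positive constants $c,C$ may change from line to line, and never depend on $d,H,M,N$, except that $d$ is fixed in Appendix D. We use two standard facts.

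**(F1)** Let $Y$ be a random element of a seminormed space whose seminorm has $\psi_2$-norm at most $K$. For $L\ge1$, with probability at least $1-e^{-L}$,
$$\|(P_N-P)Y\|\le\mathbb E\|(P_N-P)Y\|+CK\sqrt{L/N}.$$
This is the sub-Gaussian form of McDiarmid's inequality [15].

**(F2)** For a class of sets $A$ of VC dimension at most $k\ge1$, points $t_i$, reals $c_i$ and Rademacher signs $\epsilon_i$,
$$\mathbb E\sup_A\Big|\sum_i\epsilon_ic_i\mathbf 1_A(t_i)\Big|\le C\Big(k\sum_ic_i^2\Big)^{1/2}.$$
This is Dudley's bound combined with the uniform entropy bound for VC classes [16, Corollary 2.2.8 and Theorem 2.6.4].

## A Proof of Theorem 1

Assume (1), and define the random pseudometric
$$\Delta_H(w,w')=\sup_{V\in\mathcal U_H}\big|(P_N-P)[\Phi_V(\ell_w)-\Phi_V(\ell_{w'})]\big| .$$
It is at most $(P_N+P)|\ell_w-\ell_{w'}|$, so it tends to $0$ as $w'\to w$. Put $m(r)=\min\{r\sqrt H,\sqrt r\}/\sqrt N$.

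**Lemma 1.** *If $|w-w'|\le r$, then $\mathbb E\Delta_H(w,w')\le Cm(r)$.*

*Proof.* We have
$$\Phi_V(\ell_w)-\Phi_V(\ell_{w'})=\int_0^\infty V(t)\big(\mathbf 1\{\ell_w>t\}-\mathbf 1\{\ell_{w'}>t\}\big)dt.$$
Let $p(t)$ be the probability that the two indicators differ. Then
$$\int(1+t^2)p(t)\,dt\le P\big[|\ell_w-\ell_{w'}|(1+\ell_w^2+\ell_{w'}^2)\big]\le Cr .\tag{2}$$
By Cauchy–Schwarz, $\mathbb E\Delta_\infty(w,w')\le N^{-1/2}\int\sqrt p\le C\sqrt{r/N}$.

Now let $H$ be finite. Since $V=\int_0^1\mathbf 1\{V>c\}\,dc$, it suffices to consider $V=\mathbf 1_A$, with $A$ a union of at most $H+1$ intervals. These sets have VC dimension at most $2H+2$. Write
$$\Phi_V(\ell_w)-\Phi_V(\ell_{w'})=(\ell_w-\ell_{w'})\int_0^1\mathbf 1_A\big(\tau\ell_w+(1-\tau)\ell_{w'}\big)d\tau .$$
Symmetrize, move the supremum inside the integral, and apply (F2) for each $\tau$ with $c_i=(\ell_w-\ell_{w'})(z_i)$. This gives $Cr\sqrt{H/N}$. ∎

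**Lemma 2.** *Let $W'\subset W$ lie in a ball of radius $R$, and let $r>0$, $L\ge1$. With probability at least $1-e^{-L}$, all $w,w'\in W'$ with $|w-w'|\le r$ satisfy*
$$\Delta_H(w,w')\le Cm(r)+Cr\sqrt{\frac{d\log(2+R/r)+L}{N}} .$$

*Proof.* For $j\ge0$ put $r_j=2^{-j}r$, and take an $r_j$-net $T_j\subset W'$ of size at most $(1+2R/r_j)^d$. The *links of level $j$* are the pairs in $T_j\times(T_j\cup T_{j+1})$ at distance at most $3r_j$. By Lemma 1, (F1) and a union bound, with probability at least $1-e^{-L}$ every link of every level $j$ has
$$\Delta_H\le Cm(r_j)+Cr_j\sqrt{\frac{d(j+1)+d\log(2+R/r)+L}{N}} .$$
Join $w$ and $w'$ to their nearest points in $T_0$ through their nearest points in the finer nets, and join those two points by one more link. At most three links of each level are used. Summing over $j$ proves the claim. ∎

If $r\ge\sqrt{h/N}$, then $\min\{H,1/r\}\le h$. Hence
$$m(r)\le r\sqrt{h/N}\qquad\text{for }r\ge\sqrt{h/N}.\tag{3}$$

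*Proof of Theorem 1.* Apply Lemma 2 with $R=1$ at the scales $2^jr$, $j\ge0$, replacing $L$ by $L+j+1$. Since $r\ge N^{-1/2}$, only $j\le C\log N$ is needed, and the logarithm in Lemma 2 is at most $C\log N$. By (3), the bound at scale $2^jr$ is $C2^jr^2$. This proves the first claim.

For the second, take $w=\hat w$ and let $w'$ be the nearest minimizer of $\bar J_V$. The excess $E=\bar J_V(\hat w)-\min\bar J_V$ satisfies $E\le Cr(\sqrt{E/\gamma}+r)$, so $E\le Cr^2/\gamma$. ∎

## B Basic Properties of the Logistic Model

Write $\delta=w-w^*$, $s=\langle w^*,z\rangle$ and $z^\perp=z-sw^*$. Then $s$ has density $\varphi q$, and $z^\perp$ is an independent standard normal vector in $(w^*)^\perp$. We have $0<q\le2$, $q'>0$ and $0<a<\beta$. The derivatives $q',q'',a',a''$ are bounded, and (1) holds.

We describe weights on the margin axis by $v(t)=V(\ell(t))$, and write $J_v$ for $J_V$. Let $F^w$ and $F_N^w$ be the true and empirical distribution functions of $\langle w,z\rangle$. Then
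$$J_v(w)=\int v\,a\,F_N^w\,dt.$$

For standard normals $G_1,G_2$ with correlation $\tau$, Gaussian integration by parts gives $\frac{d}{d\tau}\mathbb E[f(G_1)q(G_2)]=\mathbb E[f'(G_1)q'(G_2)]$. Letting $f$ approach $\mathbf 1_{(-\infty,t]}$ yields
$$F^w(t)-F^{w^*}(t)=\varphi(t)\int_{1-|\delta|^2/2}^1\mathbb E\,q'\big(\tau t+\sqrt{1-\tau^2}\,G\big)\,d\tau .\tag{4}$$
The integrand is positive and bounded, and it is bounded below for $t$ in a compact set. Thus, for every $v$ with values in $[0,1]$ and $\int v\varphi\ge\kappa$,
$$c|\delta|^2\le\bar J_v(w)-\bar J_v(w^*)\le C|\delta|^2 .\tag{5}$$

**Lemma 3.** *Let $L\ge1$ and $r^2=(d+h+L)/N$. With probability at least $1-e^{-L}$, for all $w$ and all $V\in\mathcal U_H$ with $\int v\varphi\ge\kappa$,*
$$c|\delta|^2-Cr^2\le J_v(w)-J_v(w^*)\le C|\delta|^2+Cr^2 .$$

*Proof.* Apply Lemma 2 around $w^*$, with both radii equal to $2^jr$ and with $L+j+1$ in place of $L$. By (3), $\Delta_H(w,w^*)\le C2^j(1+\sqrt j)r^2$ whenever $|\delta|\le2^jr$. Taking the least such $j\ge0$ gives $\Delta_H(w,w^*)\le\frac c2|\delta|^2+Cr^2$, with $c$ as in (5). Combine this with (5). ∎

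**Lemma 4.** *If $v$ is a step function with values in $[\kappa,1]$ and at most $H/2$ jumps, then $\mathcal R_H$ contains a minimizer of $J_v$.*

*Proof.* Two ReLU nodes form an arbitrarily steep ramp. So the corresponding $V$ is an almost-everywhere limit of functions $V_k\in\mathcal V_H$, and $J_{V_k}\to J_v$ uniformly on the sphere. Any limit point of minimizers of $J_{V_k}$ minimizes $J_v$ and lies in $\mathcal R_H$. ∎

## C Proof of Theorem 2

We first show that weights can push the classifier in a prescribed direction. Limits in this section are along arbitrary sequences of parameters, and $d$ may grow.

**Lemma 5.** *Let $e\perp w^*$ be a unit vector, and let $r\to0$ with $Nr^2/d\to\infty$. Data-dependent weights in $[\kappa,1]$ can be chosen so that, with probability tending to one, every minimizer of the weighted objective satisfies*
$$|\delta|\le Cr,\qquad\langle e,w\rangle\ge cr.\tag{6}$$
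*This is possible (i) with a step function having at most $n+1$ jumps, provided $n=Nr^2$ is an integer and $n^3/N\to0$, and (ii) with free weights.*

*Proof.* Put $\kappa_\pm=(1\pm\kappa)/2$.

(i) *Construction.* Split $[0,1]$ into equal intervals $I_1,\dots,I_n$. Define
$$g_j=P_N[a(s)\mathbf 1_{I_j}(s)z^\perp],\qquad \chi_j=\operatorname{sign}\langle g_j,e\rangle,\qquad g=\sum_j\chi_jg_j,\qquad v=\kappa_++\kappa_-\sum_j\chi_j\mathbf 1_{I_j}.$$
By Lemma 3 with $H=n+1$ and $L=n$, there is a constant $K$ such that all minimizers of $J_v$ lie in the cap $|\delta|\le Kr$ with probability tending to one. We work on this cap.

*The linear term.* Given the $s_i$, the $g_j$ are independent centered Gaussians in $(w^*)^\perp$ with covariances $\tau_j^2\mathrm{Id}$, where $\sum_j\tau_j^2\le\beta^2/N$. With probability tending to one, every bin contains at least $cN/n$ samples, so $\tau_j\ge c(nN)^{-1/2}$. Then $\langle g,e\rangle=\sum_j|\langle g_j,e\rangle|$ has conditional mean at least $cr$ and conditional variance at most $\beta^2/N=o(r^2)$. Together with Gaussian concentration and a union bound over the $2^n$ sign vectors, this gives, with probability tending to one,
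$$cr\le\langle g,e\rangle\le\max_{\chi'\in\{\pm1\}^n}\Big|\sum_j\chi'_jg_j\Big|\le Cr .\tag{7}$$
The signs $\chi_j$ do not depend on the components of the $z_i^\perp$ orthogonal to $e$. So the component of $g$ orthogonal to $e$ has norm $O_P(\sqrt{d/N})=o_P(r)$.

*The remainder.* Put $A_j(t)=\int_t^\infty a\mathbf 1_{I_j}$, and
$$Y_j(w)=A_j(\langle w,z\rangle)-A_j(s)+a(s)\mathbf 1_{I_j}(s)\langle\delta,z^\perp\rangle,\qquad Z(w)=\sum_j|(P_N-P)Y_j(w)| .$$
We claim that $\sup Z=o_P(r^2)$ on the cap. Let $\zeta=\langle\delta,z\rangle=\langle\delta,z^\perp\rangle-s|\delta|^2/2$. Then
$$|Y_j|\le C\zeta^2+C|\delta|^2+\beta|\zeta|\,\mathbf 1\{|s-t|\le|\zeta|\text{ for an endpoint }t\text{ of }I_j\}.$$
On the last event $|s|\le1+|\zeta|$. Once $Kr\le1$, this implies $|\zeta|\le U:=2|\langle\delta,z^\perp\rangle|+|\delta|^2$. Since $U$ is independent of $s$, which has a bounded density,
$$PY_j^2\le Cr^4+C\,\mathbb EU^3\le Cr^3 .$$
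Therefore
$$\mathbb EZ(w)\le Cnr^{3/2}N^{-1/2}=Cr^2(n^3/N)^{1/4}=o(r^2).$$

Next, $\sum_j|Y_j|\le\beta(|\zeta|+|\langle\delta,z^\perp\rangle|)$ has $\psi_2$-norm at most $Cr$. Fix $\eta>0$ and take an $\eta r$-net of the cap, of size at most $(1+2K/\eta)^d$. By (F1), the maximum of $Z$ over the net is $o(r^2)+O_P(r\sqrt{d/N})=o_P(r^2)$. Uniformly over $|w-w'|\le\eta r$, Lemma 2 and (7) give
$$|Z(w)-Z(w')|\le2\Delta_n(w,w')+\sum_j|\langle g_j,w-w'\rangle|\le C\eta r^2+o_P(r^2).$$
As $\eta$ is arbitrary, the claim follows.

*The minimizers.* The constant part $\kappa_+$ of $v$ contributes a centered term of size $O_P(r\sqrt{d/N})=o_P(r^2)$, by Lemma 2 with $H=1$. Hence, uniformly on the cap,
$$J_v(w)-J_v(w^*)=\bar J_v(w)-\bar J_v(w^*)-\kappa_-\langle g,e\rangle\langle e,w\rangle+o_P(r^2).$$
Take $w=\sqrt{1-c_0^2r^2}\,w^*+c_0re$, with $c_0$ a small constant. By (5) and (7), the minimum of the left side is at most $-cr^2$. Since $\bar J_v(w)\ge\bar J_v(w^*)$ and $0<\langle g,e\rangle\le Cr$, every minimizer has $\langle e,w\rangle\ge cr$.

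(ii) Take $v_i=\kappa_++r\operatorname{sign}\langle e,z_i\rangle$. The objective is $\kappa_+P_N\ell_w+r\Pi(w)$, where $\Pi(w)=P_N[\operatorname{sign}\langle e,z\rangle\,\ell_w]$. We have
$$\nabla\Pi(w^*)=-c_1e+O_P(\sqrt{d/N}),\qquad c_1=\sqrt{2/\pi}\,\mathbb Ea(s).$$
Also $\|\nabla^2\Pi\|\le\beta^2\|P_Nxx^\top\|=O_P(1)$, because $d\le N$. By Lemma 3 with $H=1$, the increment of the objective from $w^*$ to any $w$ therefore lies between
$$c|\delta|^2-c_1r\langle e,w\rangle-o_P(r^2)\quad\text{and}\quad C|\delta|^2-c_1r\langle e,w\rangle+o_P(r^2).$$
The same test point shows that the minimum is at most $-cr^2$. So every minimizer satisfies $c(|\delta|^2+r^2)\le c_1r\langle e,w\rangle\le c_1r|\delta|$, which gives (6). ∎

Let $\mathcal R$ be either $\mathcal R_H$ or $\mathcal R_{free}$.

**Lemma 6.** *If $\varrho>0$ and $\varrho^2=o(d/N)$, then $\Pr(\operatorname{Err}(\mathcal R)\le\varrho^2)\to0$.*

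*Proof.* By rotation invariance, this probability does not depend on $w^*$. Choose $K\to\infty$ with $K^2\varrho^2=o(d/N)$. A cap of radius $K\varrho$ contains a $3\varrho$-separated set of at least $(cK)^{d-1}$ points.

For two such points $w,w'$, the Kullback–Leibler divergence between the laws of all the data is at most $(N+M)\beta^2|w-w'|^2/8=o(d)$. This uses $\sigma'\le\frac14$ and the fact that flipping labels cannot increase the divergence. When $\operatorname{Err}(\mathcal R)\le\varrho^2$, the meta minimizers identify $w^*$ within the separated set. By Fano's inequality, this has probability at most
$$\frac{o(d)+\log2}{(d-1)\log(cK)}\to0.\qquad∎$$

*Upper bounds in Theorem 2.* Lemma 3 gives $|\delta|^2\le C(d+h+L)/N$ throughout $\mathcal R_H$. Both reachable sets contain an unweighted minimizer $w_0$, and Lemma 3 with $H=1$ gives $|w_0-w^*|^2\le C(d+L)/N$. Now apply Lemma 3 to the meta sample, with $V=1$, $H=1$ and $\rho=0$. It shows that $\mathcal L^{meta}(w)\le\mathcal L^{meta}(w_0)$ implies $|\delta|^2\le C(d+L)/M$. Take $L$ large in terms of $\varepsilon$.

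*Lower bounds in Theorem 2.* Let $E\le d/M$ be the claimed rate. If the lower bound fails, there are a sequence of parameters and numbers $\omega\to0$ for which $\Pr(\operatorname{Err}(\mathcal R)\le\omega E)$ stays bounded away from zero.

Put $r^2=\sqrt\omega\,E$. If $Nr^2/d$ were bounded along a subsequence, then $\omega E=o(d/N)$ along it, contradicting Lemma 6. So $Nr^2/d\to\infty$, and we may round $r$ down to make $n=Nr^2$ an integer. For $\mathcal R_H$ we have $n\le\sqrt\omega(d+h)$ and $d=o(n)$, so $n=o(h)$. Hence $n^3/N\to0$, and eventually $2(n+1)\le H$.

By Lemmas 4 and 5, for any given $e$ the set $\mathcal R$ contains a point $w_1$ satisfying (6), with probability tending to one. By symmetry, this probability does not depend on $e$.

Let $P_M$ be the empirical law of the meta sample, and put $g_M=P_M[a(s)z^\perp]$. Taylor's formula gives, for all $w$,
$$|\mathcal L^{meta}(w)-\mathcal L^{meta}(w^*)+\langle g_M,\delta\rangle|\le\Xi|\delta|^2,\qquad \Xi=\beta^2\|P_Mxx^\top\|+\beta P_M|s|=O_P(1).$$
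Given the meta margins, $|g_M|^2$ is $P_M[a(s)^2]/M$ times a chi-squared variable with $d-1$ degrees of freedom. So $M|g_M|^2/d$ is bounded away from zero in probability, and $r=o_P(|g_M|)$.

Take $e=g_M/|g_M|$, which is independent of the training data. With $c$ as in (6), and with probability tending to one, every $w$ with $|\delta|\le cr/2$ has
$$\mathcal L^{meta}(w)-\mathcal L^{meta}(w_1)\ge\tfrac c2r|g_M|-C\Xi r^2>0.$$
Thus $\operatorname{Err}(\mathcal R)\ge c^2r^2/4$ with probability tending to one. Since $\omega E=o(r^2)$, this is a contradiction. ∎

## D Proof of Theorem 3

### D.1 The Constant $\Gamma_k$

Let $B$ be Lévy's Brownian motion on $\mathbb R^k$: the centered Gaussian process with $B(0)=0$ and $\mathbb E(B(u)-B(u'))^2=|u-u'|$. Let $\mathbb H$ be the closed span of its values in $L^2$, and write $B(\mu)=\int B\,d\mu$. Then
$$\mathcal E(\mu,u_0)=\|B(\mu)-B(u_0)\|^2.$$

For $|u_0|=1$ and $\xi=-2B(u_0)$,
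$$\mathbb E[\xi(B(u)-B(u_0))]=|u-u_0|-|u|+1\ge\max\{0,2-2|u|\}\ge1-|u|^2 .$$
Integrating against $\mu$ and using Cauchy–Schwarz gives $\Gamma_k\le2$. For $k=1$ and $u_0=1$, the same argument with $\xi=-2\int_0^1t\,dB(t)$ gives $\Gamma_1\le2/\sqrt3$. In any dimension, the uniform law on the segment $[0,u_0]$ has $D=2/3$ and $\mathcal E=1/3$. Discretizing it gives $\Gamma_k\ge2/\sqrt3$.

By scaling, for general $u_0$ the best constant in $D\le\text{const}\cdot\sqrt{\mathcal E}$ is $\Gamma_k|u_0|^{3/2}$.

### D.2 A Law of Large Numbers along the Loss Axis

Identify $(w^*)^\perp$ with $\mathbb R^{d-1}$, and define
$$w(u)=\sqrt{1-N^{-2/3}|u|^2}\,w^*+N^{-1/3}u,\qquad X_u(t)=N^{2/3}\big(F_N^{w(u)}(t)-F_N^{w^*}(t)\big),$$
$$Q_v(u)=N^{2/3}\big(J_v(w(u))-J_v(w^*)\big)=\int v\,a\,X_u\,dt .$$
Below, $v$ ranges over all measurable functions into $[\kappa,1]$.

By Lemma 3 with $H=\infty$ and $L=N^{1/3}$, there is $K>R_*$ such that, with probability tending to one, all minimizers of all $J_v$ have the form $w(u)$ with $|u|\le K$. By (4) and Lemma 2 with $L=\log N$, for each fixed $\eta\in(0,1]$, with probability tending to one,
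$$|Q_v(u)-Q_v(u')|\le C\sqrt\eta\quad\text{for all }v\text{ and all }|u|,|u'|\le K\text{ with }|u-u'|\le\eta .\tag{8}$$

**Lemma 7.** *Fix finitely many points $u_j$. Put $X(t)=(X_{u_j}(t))_j$ and $X^\infty(t)=(b(t)|u_j|^2+\nu(t)B(u_j))_j$. Let $f(t,y)$ be measurable with $|f(t,y)|\le C|y|$. Suppose that, for each $t$, $f(t,\cdot)$ is almost surely continuous at $X^\infty(t)$. Then, in probability,*
$$\int f(t,X(t))\,dt\to\int\mathbb Ef(t,X^\infty(t))\,dt .$$

*Proof.* The variable $X_u(t)$ is a sum of $N$ i.i.d. terms bounded by $N^{-1/3}$. By (4), its mean tends to $b(t)|u|^2$.

Given $z^\perp$, the point $t$ separates $\langle w(u),z\rangle$ and $\langle w(u'),z\rangle$ exactly when $s$ lies in a certain interval. This interval shrinks to $t$ and has length
$$N^{-1/3}|\langle u-u',z^\perp\rangle|+O\big(N^{-2/3}(1+|z^\perp|)\big).$$
The density $\varphi q$ is bounded and continuous, so dominated convergence gives
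$$\operatorname{Var}(X_u(t)-X_{u'}(t))\to\nu(t)^2|u-u'|.$$
Since $X_0=0$, this determines the limiting covariance at a fixed $t$.

For $t\ne t'$, one sample can contribute at both points only if one of its margins moves by at least $|t-t'|/2$. This has probability $O(e^{-cN^{2/3}})$, so the cross-covariances tend to zero. By the Lindeberg theorem, $X(t)$ and $X(t')$ converge jointly to independent vectors with the laws of $X^\infty(t)$ and $X^\infty(t')$.

Clip $f$ to $[-T,T]$ and restrict the integral to $|t|\le T$. By dominated convergence, the mean of this integral converges to the corresponding limit and its variance tends to zero.

It remains to remove the truncation. Equation (4), together with the argument for (2) applied to margins, gives
$$\limsup_N\int(1+t^2)\,\mathbb E|X(t)|^2dt<\infty .\tag{9}$$
The same integral is finite for $X^\infty$. So the truncation changes both sides by $O(T^{-1/2})$ in $L^1$. ∎

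### D.3 Points outside the Ball Are Not Reachable

Let $R_*<|u_0|\le K$. Then $\Gamma_{d-1}|u_0|^{3/2}>\lambda_*$, so some $\mu$ has $D>\lambda_*\sqrt{\mathcal E}$. Here $\mathcal E>0$, because $D>0$ and $\Gamma_{d-1}<\infty$. Since $vy\le\psi(y)$ for $v\in[\kappa,1]$, Lemma 7 gives
$$\sup_v\Big[\int Q_v\,d\mu-Q_v(u_0)\Big]\le\int a\,\psi\Big(\int X_u\,d\mu(u)-X_{u_0}\Big)dt\ \to\ \sqrt{\mathcal E}\,\Psi\big(D/\sqrt{\mathcal E}\big)<0 .$$
Thus, for every $v$, some point in the support of $\mu$ beats $u_0$ by a fixed amount. By (8), a fixed neighborhood of $u_0$ contains no minimizer of any $J_v$, with probability tending to one. By compactness, the same holds for each annulus $R_*+\eta\le|u|\le K$.

### D.4 Points inside the Ball Are Reachable

Fix $|u_0|<R_*$ and $\eta>0$. We construct a weighting function whose minimizers all lie within $\eta$ of $u_0$.

*Step 1: a target objective.* Put $\lambda_0=\Gamma_{d-1}|u_0|^{3/2}<\lambda_*$. For every $\mu$,
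$$\max_{\xi\in\mathbb H,\ \|\xi\|\le\lambda_0}\Big\{\mathbb E[\xi(B(\mu)-B(u_0))]-D(\mu,u_0)\Big\}=\lambda_0\sqrt{\mathcal E}-D\ge0 .$$
The expression in braces is affine in each of $\xi$ and $\mu$, and is weakly continuous in $\xi$ on a weakly compact ball. By the minimax theorem [17], a single $\xi$ makes it nonnegative for all $\mu$. Taking point masses shows that $u_0$ minimizes
$$Q_\xi^\infty(u)=|u|^2+\mathbb E[\xi B(u)] .$$

To make the minimizer unique, add to $\xi$ a small positive multiple of $B(u_0+e)+B(u_0-e)-2B(u_0)$, where $|e|=1$, keeping $\|\xi\|<\lambda_*$. Up to a constant, the covariance of this variable with $B(u)$ is
$$|u-u_0|-\tfrac12|u-u_0-e|-\tfrac12|u-u_0+e|.$$
By the triangle inequality, this is minimized only at $u_0$.

Finally, $|\mathbb E[(\xi-\xi')B(u)]|\le\|\xi-\xi'\|\sqrt K$ for $|u|\le K$. We may therefore replace $\xi$ by a finite sum $\sum_jc_jB(u_j)$ such that $0<\|\xi\|\le\lambda_*$ and
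$$\inf\{Q_\xi^\infty(u):|u|\le K,\ |u-u_0|\ge\eta\}>Q_\xi^\infty(u_0).\tag{10}$$

*Step 2: weights that produce it.* Define
$$v_1(t)=\kappa+(1-\kappa)\,\mathbf 1\Big\{\sum_jc_j\big(X_{u_j}(t)-b(t)|u_j|^2\big)>\lambda_*\|\xi\|\,b(t)\Big\}.$$
Put $G=\xi/\|\xi\|$ and $v^\infty(t)=\kappa+(1-\kappa)\mathbf 1\{\nu(t)G>\lambda_*b(t)\}$. By Lemma 7 and Gaussian regression of $B(u)$ on $G$, for each $u$,
$$Q_{v_1}(u)\to A|u|^2+S\,\mathbb E[GB(u)],\qquad A=\int ab\,\mathbb Ev^\infty,\qquad S=\int a\nu\,\mathbb E[v^\infty G].$$
Here $S-\lambda_*A=\Psi(\lambda_*)=0$.

The constant weight $v_2=A/\int ab$ lies in $[\kappa,1]$, and $Q_{v_2}(u)\to A|u|^2$. Put $\alpha=\|\xi\|/\lambda_*$ and $v=\alpha v_1+(1-\alpha)v_2$. Then $Q_v(u)\to A\,Q_\xi^\infty(u)$ in probability, for each $u$.

*Step 3: reduction to $H$ nodes.* Since $\mathcal R_H$ increases with $H$, we may assume $H\le N$. Put $T=(H/N^{1/3})^{1/4}\to\infty$, and split $[-T,T]$ into $\lfloor H/2\rfloor-1$ equal bins. On each bin, let $\bar v$ be the $a$-weighted average of $v$. Outside $[-T,T]$, let $\bar v=\kappa$.

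Write $t^-$ for the left endpoint of the bin containing $t$. Since $(v-\bar v)a$ integrates to zero on each bin,
$$|Q_v(u)-Q_{\bar v}(u)|\le\beta\int_{-T}^T|X_u(t)-X_u(t^-)|\,dt+\beta\int_{|t|>T}|X_u(t)|\,dt .$$
The margins have bounded densities, so $X_u(t)-X_u(t^-)$ has variance $O(N^{1/3}T/H)=O(T^{-3})$. By (4), its mean is $O(T/H)$. Together with (9), this shows that the right side has expectation $O(T^{-1/2})$.

Hence $Q_{\bar v}\to A\,Q_\xi^\infty$ in probability at each point, and by (8) uniformly on $|u|\le K$. By (10), with probability tending to one, every minimizer of $J_{\bar v}$ is $w(u)$ for some $|u-u_0|<\eta$. By Lemma 4, one of these minimizers lies in $\mathcal R_H$.

Apply this to a finite $\eta$-net of $\mathbb B$ made of interior points. Since $N^{1/3}(w(u)-w^*)=u+O(N^{-1/3})$, this and Section D.3 prove part (a).

### D.5 The Meta-learned Classifier

For clean data, $s$ has density $2\sigma(\beta s)\varphi(s)$. The symmetry $\sigma(-t)=1-\sigma(t)$ gives
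$$\mathbb E[a(s)s]=0,\qquad \mathbb E\ell''(s)=\mathbb Ea(s)^2=\mathcal I.$$
Taylor's formula and the law of large numbers then give, uniformly on $|u|\le K$,
$$N^{2/3}\big(\mathcal L^{meta}(w(u))-\mathcal L^{meta}(w^*)\big)=-N^{1/3}\langle g_M,u\rangle+\tfrac12\mathcal I|u|^2+o_P(1).$$
Moreover, $\sqrt M\,g_M$ converges in law to $\sqrt{\mathcal I}\,\mathbf G$. By part (a), the feasible set of $u$ converges to $\mathbb B$.

If $\theta<\infty$, the limiting objective is $\frac12\mathcal I\,|u-\sqrt{\theta/\mathcal I}\,\mathbf G|^2$ up to an additive constant. Its unique minimizer on $\mathbb B$ is the stated projection. If $\theta=\infty$, divide the objective by $N^{1/3}|g_M|$. The limit is $-\langle\mathbf G,u\rangle/|\mathbf G|$, whose unique minimizer on $\mathbb B$ is $R_*\mathbf G/|\mathbf G|$. In both cases, uniform convergence of the objectives, Hausdorff convergence of the feasible sets and uniqueness of the limiting minimizer give part (b). ∎
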